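# Low-Rank Matrix and Tensor Completion in Few Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many entries a sequential algorithm must observe to complete a low rank matrix or tensor whose last mode may be arbitrarily coherent. For order $T$, side $n$, rank $r$ and coherence $\mu_0$, the optimal one-pass sample complexity is $(1+o(1))\,n(\mu_0r)^{T-1}\ln r$. In particular, no one-pass matrix completion algorithm is linear in the rank, even at coherence one. When the coherence is close to one, each further pass applies one more logarithm. The optimal sample complexity of $p$ passes is then $(1+o(1))\,nr^{T-1}\ln^{(p)}r$, where $\ln^{(p)}$ is the $p$-fold iterated logarithm. For such matrices, $O(nr)$ samples suffice if and only if at least $\log^*r-O(1)$ passes are allowed.

## 1 Introduction

Adaptive sampling can complete a low rank matrix without any assumption on its row space. Krishnamurthy and Singh [12] showed this with a procedure that scans the columns once. It tests each column on a few entries and reads it in full if the test exposes a new direction. The procedure uses $O(n\mu_0r^{3/2}\log r)$ samples, and its extension to tensors of fixed order $T$ uses $O(n\mu_0^{T-1}r^{T-1/2}\log r)$. Their first open problem asks whether the dependence on the rank can be made linear for matrices, as their simulations suggested. Later work removed the factor $\sqrt r$ but left a logarithm [3, 13].

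The single scan matters in their applications. A network operator probes hosts in turn, and a recommender asks about items while they are current. Returning to earlier columns means running another measurement campaign. We therefore count both samples and passes, and find that the remaining logarithm depends on the number of passes.

### 1.1 Contributions

1. We prove that every $p$-pass algorithm needs $(1-o(1))\,n(\mu_0r)^{T-1}\ln^{(p)}r$ samples. The bound allows arbitrary adaptive queries within a column or slice, and unlimited memory and computation.
2. For one pass we match this bound, including its constant, at every fixed order and coherence. Thus a one-pass algorithm can save the factor $36\sqrt r$ in the per-slice sample size of [12], and no more.
3. For $\mu_0\le1+1/\ln r$ we match the bound for every fixed $p$. For matrices we also match it when $p$ grows, reaching $O(nr)$ samples with $\log^*r$ passes.
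4. The algorithms rest on a new test for subspace membership from missing data. The logarithmic part of its cost is proportional only to the leverage that the known subspace leaves unexplained.

## 2 Related Work

Under uniform sampling, Candès and Tao [6] showed that order $\mu_0nr\log n$ entries are necessary even when both singular subspaces are incoherent. See [8, 17] for recent order-optimal results. Krishnamurthy and Singh [12] extended this lower bound to tensors. Our hard instances use the same block indicator vectors, but they must also hide the blocks from an adaptive algorithm.

For adaptive matrix completion, the bound of [12] was improved to $O(n\mu_0r\log^2r)$ in [13] and to $O(n\mu_0r\log r)$ by Balcan and Zhang [3]. The matching lower bound in [3] concerns their sampling scheme, in which the test entries are uniform. It does not constrain general queries, and our multi-pass algorithms beat it. Ramazanli and Póczos [15] allow unrestricted adaptivity and parametrize by sparsest vectors. In terms of coherence, their guarantee is again $O(n\mu_0r\log r)$. For general adaptive queries, the only earlier lower bound we know is the parameter count $\Omega(nr)$ of [12, 13]. For tensors, Haselby et al. [9, 10] obtain smaller sample sizes under additional assumptions on the factors.

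Iterated-logarithm tradeoffs are known for sparse set disjointness [16] and for finding the most biased coin in few rounds [1]. Our algorithms share their schedule, in which the unresolved fraction shrinks like the reciprocal of a tower. The new difficulty is that the unresolved objects here form an unknown subspace. Kacham and Woodruff [11] prove round lower bounds for a different problem, noisy matrix recovery from general linear measurements.

Our subspace test addresses the detection problem of Balzano et al. [4]. It uses the barrier method of Batson, Spielman and Srivastava [5], in the randomized form of Dolbeault and Chkifa [7]. It also uses the trace exponential argument of Ahlswede and Winter [2]. The product argument in our lower bound is in the style of direct product theorems for decision trees [14].

## 3 Definitions and Preliminaries

Let $\mathbb M$ be an $n\times\dots\times n$ real tensor of order $T\ge2$, and put $q=T-1$. A *slice* fixes the last index and is viewed as a vector in $\mathbb R^{n^q}$. For matrices, slices are columns. Rank means CP rank.

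Let $A^{(t)}$ be the span of the mode-$t$ fibers. This agrees with the definition in [12] as the span of the mode-$t$ factors of a shortest decomposition. Indeed, a factor outside $A^{(t)}$ could be annihilated by a projection onto $A^{(t)}$, which would shorten the decomposition.

For a subspace $U\subseteq\mathbb R^N$ and a set $\Omega\subseteq[N]$, define
$$
\mathrm{lev}_i(U)=\|\mathcal P_Ue_i\|^2,\qquad \mu(U)=\frac N{\dim U}\max_i\mathrm{lev}_i(U),\qquad K_U(\Omega)=\{u\in U:u_\Omega=0\}.
$$
We write $U_\Omega=\{u_\Omega:u\in U\}$ and set $\mu(\{0\})=1$. The class $\mathcal M(r,\mu_0)$ consists of the tensors of rank at most $r$ with $\mu(A^{(t)})\le\mu_0$ for all $t\le q$. The last mode is unrestricted.

**Definition.** A randomized adaptive algorithm makes **$p$ passes** if the slice indices of its queries split into at most $p$ consecutive nondecreasing runs. It knows $r$ and $\mu_0$, remembers all answers, and may delay its output to the end. Let $Q_p$ be the smallest sample budget with which such an algorithm recovers each tensor in $\mathcal M(r,\mu_0)$ with probability at least $1-\delta$.

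Put $\ell_0=r$ and $\ell_j=\ln\ell_{j-1}=\ln^{(j)}r$. Let $\log^*r$ be the largest $p$ with $\ell_p\ge1$. Throughout, $r\ge3$, $1\le p\le\log^*r$, and $\delta\in(0,1)$ is fixed. Note that $\ell_{j-1}\ge2\ell_j$ for $j\le p$.

Finally, suppose that a subspace $W\subseteq U$ is known. Call $\sigma>0$ **admissible** if $\sigma\ge\mu(U)\dim U-\dim W$. For admissible $\sigma$, define
$$
\pi_i=\frac1\sigma\Big(\frac{\dim W+\sigma}N-\mathrm{lev}_i(W)\Big).\tag1
$$
These numbers sum to one. Since leverage is additive over orthogonal sums,
$$
\mathrm{lev}_i(U\cap W^\perp)\le\sigma\pi_i\quad\text{for all }i.\tag2
$$
So $\pi$ is a distribution, computable from $W$ and $\sigma$, that limits where the missing directions can lie.

## 4 Exact Completion Problems

The tensor algorithm keeps subspaces $W_t\subseteq A^{(t)}$ and tests each slice against the current space $W=W_1\otimes\dots\otimes W_q$. The first pass draws its random test entries uniformly and may miss a small fraction of the directions. Later passes use (1) to concentrate on what was missed.

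> **Algorithm 1: Multi-pass completion**
>
> 1. For each $t\le q$, set $W_t=\{0\}$ and form $J_t\subseteq[n]$ from $\lceil\mu_0r\ln(2qr/\delta)\rceil$ uniform draws.
> 2. In each of $p$ passes, for each slice $X$:
>    - (a) Draw a fresh test set $\Omega$ with $K_W(\Omega)=0$, and observe $X_\Omega$.
>    - (b) If $X_\Omega\notin W_\Omega$, observe $X$ on the box $J_1\times\dots\times J_q$. For each $t$ and each mode-$t$ fiber $f$ through the box, if $f_{J_t}\notin(W_t)_{J_t}$, observe $f$ and add it to $W_t$.
>    - (c) In the last pass, output an element of $W$ that agrees with the observed entries of $X$.

The choice of test sets and all proofs are in the appendices.

**Theorem 1.** *There is $C=C(T,\delta)$ such that, for $n\ge r\ln^{T-1}r$,*
$$
Q_p\le n(\mu_0r)^{T-1}\big(\ell_p+Cp+C(\mu_0-1)\ln r\big).
$$
*For $p=1$ the last term can be omitted.*

The term $Cp$ arises because each pass starts its tests afresh. For matrices we can reuse old samples, so that the costs of the intermediate passes decrease geometrically.

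**Theorem 2.** *Let $T=2$ and $\mu_0\le1+1/\ln r$. There is $C=C(\delta)$ such that $Q_p\le nr(\ell_p+C)$ for every $p\le\log^*r$.*

This range of coherence includes the value $\mu(U)=1$ reported in the simulations of [12]. Both theorems rely on the following test.

**Theorem 3 (Subspace Detection).** *Let $W\subseteq U\subseteq\mathbb R^N$, let $\sigma$ be admissible, and let $L>0$. From $W$, $\sigma$ and $L$ alone, one can draw a set $\Omega$ with $K_W(\Omega)=0$ and*
$$
|\Omega|\le4\dim W+21\lceil\sigma L\rceil
$$
*such that every fixed subspace $U'$ with $W\subseteq U'\subseteq U$ satisfies*
$$
\mathbb E\dim K_{U'}(\Omega)\le2e^{-L}(\dim U'-\dim W).
$$
*In particular, $\mathbb P(x_\Omega\in W_\Omega)\le2e^{-L}$ for each $x\in U\setminus W$.*

A uniform test pays $\mu(U)\dim U$ samples per unit of $L$. This test pays $O(\sigma)$, which is far less when $\mu(U)$ is near one and most of $U$ is known.

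### 4.1 Lower Bounds for Sequential Sampling

Our main result shows that the leading term of Theorem 1 cannot be reduced.

**Theorem 4 (Sequential Lower Bound).** *Fix $T\ge2$, $\mu_0\ge1$ and $\epsilon\in(0,1)$. There is $C$ such that the following holds whenever $\ell_p\ge C$ and $n\ge Cr\ln r$. For every $p$-pass algorithm, some $0/1$ tensor in $\mathcal M(r,\max\{\mu_0,1+2r/n\})$ satisfies*
$$
\mathbb P\Big(\text{exact recovery with at most }(1-\epsilon)\,n(\mu_0r)^{T-1}\ell_p\text{ samples}\Big)\le\epsilon.
$$
*If $\mu_0=1$, the tensor can be taken in $\mathcal M(r,1)$ whenever $n\ge r^2$ is a multiple of a certain integer $d=d(r,T,\epsilon)\le r$.*

The construction hides many independent blocks in random slices and places the rest of the tensor at the end of the stream. At coherence one, a first pass with $\lambda r^{T-1}$ samples per slice misses about an $e^{-\lambda}$ fraction of the blocks. The second pass can then spend only about $e^\lambda$ times more on each survivor. Iterating produces a tower of height $p$, and this tower must reach $r$.

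Theorems 1, 2 and 4 combine to give the tradeoff.

**Corollary 5.** *Fix $T$ and $\delta$, and let $r\to\infty$ with $n/(r\ln^{T-1}r)\to\infty$.*

1. *For every fixed $\mu_0>1$, we have $Q_1=(1+o(1))\,n(\mu_0r)^{T-1}\ln r$.*
2. *If $1+2r/n\le\mu_0\le1+1/\ln r$, then for every fixed $p\ge1$,*
$$
Q_p=(1+o(1))\,nr^{T-1}\ln^{(p)}r.
$$
3. *For matrices in the same range of $\mu_0$, this formula holds for every $p=p(r)$ with $\ell_p\to\infty$. Moreover, $Q_p=O(nr)$ if and only if $p\ge\log^*r-O(1)$.*

The corollary also determines how many nonadaptive batches of queries are needed. A batch can be sorted into one pass. Conversely, each pass in the proof of Theorem 2 consists of two batches, one of rows and one of columns. Hence, in the setting of part 3, $\Theta(\log^*r)$ batches are necessary and sufficient for $O(nr)$ samples.

For $p\ge2$ and $\mu_0$ bounded away from one, our bounds do not match, and we claim no optimality there.

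## 5 Conclusions and Open Problems

Linear dependence on the rank is impossible in the one-pass model of [12]. Near coherence one it becomes possible for matrices at $\log^*r-O(1)$ passes, and no sooner. Two questions remain.

1. Can the term $Cp$ in Theorem 1 be replaced by a constant when $T\ge3$?
2. What is the sample complexity for a fixed number of batches? Our bounds leave a factor of two in the number of logarithms.

## A Proof of Theorem 1

This appendix and the next use Lemmas 7 and 8, which are proved independently in Appendix D. Both algorithms abort if they exceed their budget or if a sampling step is undefined. Neither happens on the success events below.

Let $U=A^{(1)}\otimes\dots\otimes A^{(q)}$, which contains every slice. Leverage scores multiply under tensor products, so $\mu(U)\le\mu_0^q$. Define the *deficit* $\kappa=\sum_t(\dim A^{(t)}-\dim W_t)\le qr$. Telescoping the difference of the two products of dimensions gives
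$$
\mu(U)\dim U-\dim W\le(\mu_0^q-1)r^q+\kappa r^{q-1}.\tag3
$$

**Absorbing a slice.** By (6) and a union bound, with probability at least $1-\delta/2$ we have $K_{A^{(t)}}(J_t)=0$ for all $t$. Condition on such a choice of the $J_t$.

Every coordinate functional on $A^{(t)}$ is then a linear combination of the coordinates in $J_t$. Hence the fibers of a slice $X$ through the box span all of its fibers, in each mode. Also, a fiber with $f_{J_t}\in(W_t)_{J_t}$ lies in $W_t$. So after step (b) we have $X\in W$, and the box determines $X$.

Each execution of step (b) lowers the deficit. Their total cost is therefore at most $qr\prod_t|J_t|+qrn=O(n(\mu_0r)^q)$.

**The tests.** Put $\epsilon_j=\delta2^{-j-1}/(q\ell_{p-j})$. The tests of pass $j$ are designed so that a slice outside the current $W$ escapes step (b) with probability at most $\epsilon_j$.

In pass 1, take a set $I$ of $\dim W$ coordinates on which restriction is a bijection from $W$ to $\mathbb R^I$. Add $\lceil(\mu_0r)^q\ln(1/\epsilon_1)\rceil$ uniform coordinates. For $X\notin W$, let $w\in W$ agree with $X$ on $I$. The slice escapes only if the fixed nonzero vector $X-w\in U$ vanishes on the added coordinates. By (6), this has probability at most $\epsilon_1$.

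In pass $j\ge2$, use Theorem 3 with
$$
\sigma_j=r^q\big(\mu_0^q-1+1/\ell_{p-j+1}\big),\qquad L_j=\ln(2/\epsilon_j).
$$
By (3), $\sigma_j$ is admissible throughout the pass if the pass starts with $\kappa<r/\ell_{p-j+1}$.

**Progress.** Condition on the history before pass $j$, and assume this bound on $\kappa$ if $j\ge2$. Consider an ideal pass that starts from the same subspaces and absorbs every slice. Let $c_i$ be the amount by which slice $i$ lowers the deficit in the ideal pass. Then $\sum_ic_i=\kappa\le qr$.

The actual subspaces are always contained in the ideal ones. So a slice with $c_i>0$ lies outside the current $W$, and absorbing it lowers the actual deficit by at least $c_i$. The final deficit is thus at most the sum $\hat\kappa$ of $c_i$ over the slices that escape.

Since $\mathbb E\hat\kappa\le qr\epsilon_j$, Markov's inequality gives $\hat\kappa<r/\ell_{p-j}$ except with probability $\delta2^{-j-1}$. This is the hypothesis needed for the next pass.

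For $j=p$ it says that $\hat\kappa=0$. The last pass then has the same subspaces as the ideal pass, so every slice is output correctly. The total failure probability is at most $\delta$.

**Cost.** Pass 1 uses $(\mu_0r)^q(\ell_p+O(1))$ test entries per slice. For $j\ge2$ we have $\ell_{p-j+1}\ge j$, so $L_j=O(\ell_{p-j+1})$. Pass $j$ therefore uses
$$
O\big(r^q+r^q(\mu_0^q-1)\ell_{p-j+1}\big)
$$
test entries per slice. To finish, sum over $j$, using $\sum_{i=1}^p\ell_i\le2\ln r$ and $\mu_0^q-1\le q\mu_0^q(\mu_0-1)$. ∎

## B Proof of Theorem 2

Let $U$ be the column space, and start with $W=0$. Pass $j$ uses one row set $\Omega_j$ for all columns, with $\Omega_1\subseteq\Omega_2\subseteq\cdots$. Entries observed earlier are not queried again. A column whose restriction to $\Omega_j$ lies outside $W_{\Omega_j}$ is read in full and added to $W$. At most $r$ columns are read in this way.

Let $W_j$ be the subspace after pass $j$, and put $V_j=U\cap W_j^\perp$ and $k_j=\dim V_j$. Since $W_j$ and $U$ have the same restriction to $\Omega_j$,
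$$
k_j\le\dim K_U(\Omega_j).
$$
If $K_U(\Omega_j)=0$, the matrix is recovered. For $p=1$, this shows that $\lceil\mu_0r\ln(r/\delta)\rceil\le r(\ln r+O(1))$ uniform rows suffice, by (6). From now on let $p\ge2$.

**The row sets.** For a large constant $c=c(\delta)$, define
$$
x_1=c^2\ell_{p-1},\qquad x_j=\ell_{p-j}^{\,cj^2}\quad(2\le j<p),\qquad\sigma_j=\frac{2r}{\min\{x_j,\ln r\}}.
$$
Let $\mathcal E_j$ be the event that $k_a\le r/x_a$ for all $a\le j$. On $\mathcal E_j$, the number $\sigma_j\ge(\mu_0-1)r+k_j$ is admissible for $W_j$.

The set $\Omega_1$ consists of $\lceil\mu_0r\ln(4x_1/\delta)\rceil\le r(\ell_p+O(1))$ uniform rows. By (6) and Markov's inequality, $\mathbb P(\mathcal E_1^c)\le\delta/4$. After pass $j$, add rows by the first rule that applies.

1. If $x_j\ge\ln r$, add the set of Theorem 3 for $W_j$, $\sigma_j$ and $L=\ln(4r/\delta)$. Make one last pass.
2. If $j=1$, add the set of Theorem 3 for $W_1$, $\sigma_1$ and $L=x_1/2$. Its construction applies Lemma 8 to $Y_1=W_1$ with a parameter $h_1\ge r$. Keep the resulting $D_1$ and $\Pi_1$, and put $R_1=I-\Pi_1$.
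3. Otherwise, apply Lemma 8 to $Y_j=R_{j-1}W_j$, with $h_j=\lceil r2^{1-j}\rceil$ and the uniform distribution. This gives $D_j$ and $\Pi_j$. Put $R_j=(I-\Pi_j)R_{j-1}$. Add the support of $D_j$, together with $h_j$ independent draws from (1) for $W_j$ and $\sigma_j$.

By induction, $Y_j\subseteq W_j$ and $R_jW_j=0$. Hence in rule 3 we have $\dim Y_j\le k_{j-1}\le r/x_{j-1}\le h_j$ on $\mathcal E_j$, as Lemma 8 requires.

Since $x_{p-1}\ge\ln r$, there are at most $p$ passes. Rules 1 and 2 each add $O(r)$ rows. Rule 3 adds at most $\sum_j5h_j=O(r)$ rows in total. This proves the bound on the number of samples.

**The second and last passes.** Under rule 1, given $\mathcal E_j$, Theorem 3 bounds the failure probability by $2re^{-L}=\delta/2$. Under rule 2 it gives
$$
\mathbb P(\mathcal E_1\setminus\mathcal E_2)\le2x_2e^{-x_1/2}=2\exp\big((4c-c^2/2)\ell_{p-1}\big)\le\delta/8.
$$

**The intermediate passes.** Suppose that rule 3 is applied after pass $j$, and work on $\mathcal E_j$. Let $K$ be the space of vectors in $U$ that vanish on the supports of $D_1,\dots,D_j$. For $u\in K$ we have $\Pi_au=0$ for all $a\le j$, so
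$$
u=R_ju=R_j\mathcal P_{V_j}u.
$$
Put $z_0=\mathcal P_{V_j}u\in V_1$ and $z_a=(I-\Pi_a)z_{a-1}\in U$. Each $z_a$ is linear in $u$, and $z_j=u$.

Set $t=\frac14\ell_{p-j}^{\,cj/2}\ge16$, so that $(4t)^j=\sqrt{x_j}$. Compress $D_1$ to $V_1$, and compress $D_a$ to $U$ for $a\ge2$. Let $Z_a$ be the span of the eigenvectors of the $a$th compression with eigenvalue above $t$. In each case Lemma 8(b) applies with $\sigma\le2r$ and $h\ge r2^{1-a}$. Since $\mathcal E_a\supseteq\mathcal E_j$ is determined before $D_a$ is drawn,
$$
\mathbb E[\mathbf 1_{\mathcal E_j}\dim Z_a]\le r\exp(-t2^{-a-4}).
$$

The subspace $K'=\{u\in K:z_{a-1}\perp Z_a\text{ for all }a\le j\}$ has codimension at most $\sum_a\dim Z_a$ in $K$. On $K'$, Lemma 8(a) gives $\|z_a\|\le(1+\sqrt t)\|z_{a-1}\|$, and hence
$$
\|\mathcal P_{V_j}u\|^2\ge(2t)^{-j}\|u\|^2.
$$
By (2) and Lemma 7, the $h_j$ new draws reduce the expected dimension of $K'$ to at most $r\exp(-x_j/(4t)^j)\le re^{-t}$. Therefore
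$$
\mathbb E[\mathbf 1_{\mathcal E_j}k_{j+1}]\le(j+1)\,r\exp(-t2^{-j-4}).
$$

Now $\ln x_{j+1}=c(j+1)^2\ell_{p-j}$. On the other hand, $\ell_{p-j}\ge e$ gives
$$
t2^{-j-4}\ge e^{cj/2-1}2^{-j-6}\ell_{p-j}.
$$
For $c$ large enough, independently of $j$, Markov's inequality yields $\mathbb P(\mathcal E_j\setminus\mathcal E_{j+1})\le\delta2^{-j-2}$. All the failure probabilities sum to at most $\delta$. ∎

## C Proof of Theorem 4

We build a random tensor from independent zones, bound what can be achieved in one zone, and multiply the bounds. Write $\ell=\ell_p$ and set
$$
g=\Big\lceil\frac{4q+11}\epsilon\Big\rceil,\qquad h=\max\{g,\lfloor\mu_0g\rfloor-1\},\qquad k=\Big\lfloor\frac r{g+1}\Big\rfloor,
$$
$$
d=kg,\qquad d'=kh,\qquad b=\lfloor n/d'\rfloor,\qquad n'=n-d.
$$
The integers $h\ge g\ge15$ are constants, and we take $C$ large in terms of them. In particular, $b\ge h\ln r$, $n'\ge(1-1/g)n$ and $d'\ge(1-4/g)\mu_0r$.

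### C.1 The Construction

In each of the first $q$ modes, only the first $bd'$ indices carry nonzero entries. In mode 1, split these indices into $k$ fixed *zones* of $hb$ rows each. In modes $2,\dots,q$, split them into fixed blocks $C_1,\dots,C_{d'}$ of size $b$. A *cell* is a product of one block from each of modes $2,\dots,q$. There are $c=(d')^{q-1}$ cells, so $c=1$ for matrices.

The first $n'$ slices form the *head*, and the last $d$ form the *tail*. Each zone owns $g$ tail slices. Independently for each zone, make the following independent choices.

- Split the zone uniformly at random into ordered blocks $B_1,\dots,B_h$ of size $b$.
- Choose a uniform head slice and a uniform cell. Call them *hidden*.
- Declare the zone *active* with probability $1/h$.

Put $v_l=\mathbf 1_{B_l}$ for $l\le g$, except that an active zone has $v_1=v_2=\mathbf 1_{B_1\cup B_2}$. If the $l$th tail slice of the zone is the $s$th tail slice overall, set it equal to $v_l\otimes\mathbf 1_{C_s}^{\otimes(q-1)}$. An active zone also adds $\mathbf 1_{B_1}\otimes\mathbf 1_{\text{hidden cell}}$ to its hidden slice. All other entries are zero. The result is a $0/1$ tensor of rank at most $d+k\le r$.

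We next bound the coherence. Each $A^{(t)}$ with $t\le q$ lies in the span of indicators of disjoint $b$-sets, so its leverage scores are at most $1/b$. For $2\le t\le q$, the tail shows that $\dim A^{(t)}\ge d$.

Let $X$ count the pairs of active zones with the same hidden slice and cell. In mode 1, the tail spans a space of dimension $d$ minus the number of active zones. Each occupied slice–cell pair adds one dimension. Hence $\dim A^{(1)}\ge d-X$.

Since $\mathbb EX\le k^2/(2h^2n')\le d^2/(g^4n)$, we have $X\le d^2/(2n)$ with probability at least $1/2$. On this event all $q$ coherences are at most
$$
\frac n{b(d-X)}\le\frac{h/g}{(1-d'/n)(1-d/(2n))}\le\frac hg\Big(1+\frac{2d'}n\Big).\tag4
$$
If $h=g$, this is at most $1+2r/n$. If $h>g$, then $h/g\le\mu_0-1/g$, so (4) is at most $\mu_0$ for large $C$. Finally, if $\mu_0=1$, $d\mid n$ and $n\ge r^2$, then $X=0$ on this event and the left side of (4) equals one.

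### C.2 A Single Zone

Consider the following game. A player makes $p$ passes over the head, querying entries whose row lies in one given zone. A nonzero answer is a *hit*. After the first pass, the player is shown the zone's tail slices $\tau$ for free. At the end, the player names a head slice.

The zone is *solved* if it is inactive, if it has been hit, or if the named slice is the hidden one. With $m$ the number of queries, the payoff is
$$
F=\mathbf 1\{\text{solved}\}\exp\Big(-\frac{\gamma m}{n'c}\Big),\qquad\gamma=r^{1/h-1}.
$$

**Lemma 6.** *Every strategy has $\mathbb EF\le1-\gamma(h-9)\ell$.*

*Proof.* We may assume that the strategy is deterministic. Until its first hit, it follows a schedule that is fixed in pass 1 and depends only on $\tau$ afterwards. The *load* of a slice in a pass is the number of queries scheduled there, divided by $c$.

Without a hit, the named slice depends only on $\tau$. So naming a slice contributes at most $1/n'\le\gamma\ell$ to $\mathbb EF$. We remove that way of solving the zone, and show for the resulting payoff that
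$$
\mathbb E[1-F]\ge\gamma(h-8)\ell.
$$

We first record a bound on miss probabilities. Suppose that $B_1$ is a uniform $b$-subset of $ab$ given rows. It avoids $x$ specified rows with probability at least
$$
\phi_a(x)=\binom{ab-x}b\Big/\binom{ab}b,
$$
which we take to be zero for $x>(a-1)b$. By Pascal's identity, $\phi_a$ is nonincreasing and convex. Apply Jensen's inequality over the hidden cell. For an integer $x$, fixed queries of total load at most $x$ in the hidden slice then all miss with probability at least $\phi_a(x)$. Exposing one row at a time gives
$$
\phi_h(x)\ge e^{-x/(h-2)}\quad(x\le b),\qquad\phi_2(x)\ge3^{-x}\quad(x\le b/2).\tag5
$$

**A heavy first pass.** Suppose that the mean load in pass 1 is at least $(h-6)\ell$. In an inactive zone, all of these queries are made. Since $\gamma h\ell\le1/h$,
$$
\mathbb E[1-F]\ge(1-1/h)\big(1-e^{-\gamma(h-6)\ell}\big)\ge\gamma(h-8)\ell.
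$$

**A light first pass.** Otherwise, put $x_1=\lfloor(h-4)\ell\rfloor\ge(h-5)\ell$. By Markov's inequality, at least $n'/h$ slices have load at most $x_1$ in pass 1. Choose a set $G_1$ of such slices whose size is at least $n'/(2h)$ and is divisible by $4^{p-1}$. This is possible because $4^{p-1}\le\ln^2r$.

By (5), an active zone hidden in any given slice of $G_1$ survives pass 1 without a hit with probability at least $e^{-(1-2/h)\ell}$. If $p=1$, it follows that
$$
\mathbb E[1-F]\ge\frac{r^{2/h-1}}{2h^2}\ge\gamma h\ell,
$$
and we are done.

**Later passes.** Let $p\ge2$. For $2\le j\le p$, put
$$
x_j=\lfloor\ell_{p+1-j}/20\rfloor,\qquad\beta_j=4^{-j}/h.
$$
Since $\ell\ge C$, the following hold uniformly in $p$:

- $x_2\ge e^\ell/40$ and $\beta_p\ge e^{-x_p}$;
- $x_1+\dots+x_j\le2x_j\le b/2$ and $\gamma x_j\le1$ for $j\ge2$;
- $x_j\ge e^{6x_{j-1}}$ and $\beta_j\ge e^{-x_{j-1}}$ for $j\ge3$.

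Condition on the zone being active and on $\tau$. The whole schedule is now fixed. The block $B_1$ is a uniform half of the known set $B_1\cup B_2$. The hidden slice and cell remain uniform and independent of it.

Let $w(\tau)$ be the conditional probability that the hidden slice is in the later half of $G_1$ and that pass 1 has no hit. Put $\Delta=\gamma\beta_2x_2/2$. We claim that
$$
\mathbb E[1-F\mid\text{active},\tau]\ge w(\tau)\Delta.
$$

For $j=2,\dots,p$ in turn, split $G_{j-1}$ into its earlier half $G'$ and its later half $G''$. If at least half of the slices of $G'$ have load above $x_j$ in pass $j$, stop. Otherwise, let $G_j$ consist of exactly half of the slices of $G'$, each with load at most $x_j$ in pass $j$. At every step, $|G_{j-1}|/4\ge\beta_jn'$.

Suppose that we stop at $j$. Consider the event that the hidden slice is in $G''$ and that passes $1,\dots,j-1$ have no hit. On this event, all queries scheduled in $G'$ during pass $j$ are made, because $G'$ precedes $G''$. Hence
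$$
1-F\ge1-e^{-\gamma\beta_jx_j}\ge\gamma\beta_jx_j/2.
$$
For $j=2$ the event has probability $w(\tau)$, which proves the claim. For $j\ge3$, each slice of $G''$ has total load at most $2x_{j-1}$ in the earlier passes. By (5), the event has probability at least $\beta_j3^{-2x_{j-1}}$. The conditional expectation is therefore at least
$$
\tfrac12\gamma\beta_j^2\,3^{-2x_{j-1}}x_j\ge\tfrac12\gamma e^{x_{j-1}}\ge\Delta.
$$

Suppose instead that we never stop. Each slice of $G_p$ then has total load at most $2x_p$. The zone is never hit with probability at least
$$
\beta_p3^{-2x_p}\ge e^{-4x_p}\ge r^{-1/5}\ge\Delta,
$$
and in that case $F=0$. This completes the proof of the claim.

The set $G_1$ does not depend on $\tau$, so $\mathbb E[w(\tau)\mid\text{active}]\ge e^{-(1-2/h)\ell}/(4h)$. Averaging the claim gives
$$
\mathbb E[1-F]\ge\frac1h\cdot\frac{e^{-(1-2/h)\ell}}{4h}\cdot\frac{\gamma e^\ell}{1280h}=\frac{\gamma e^{2\ell/h}}{5120h^3}\ge\gamma h\ell.\qquad∎
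$$

### C.3 All Zones

Fix the random choices of a $p$-pass algorithm, and assume that it never repeats a query. Show it the entire tail when its first pass over the head ends. From its output, name for each zone a head slice in which that zone has a nonzero entry, choosing arbitrarily if there is none. The algorithm now plays the $k$ games at once, with payoffs $F_1,\dots,F_k$. A correct output solves every zone.

At any moment, let $\Psi_a$ be the largest conditional expectation of $F_a$ attainable in the single-zone game. Here we condition on the history of zone $a$ and continue from the current pass and slice.

Each answer depends on at most one zone. So, given the full transcript, the zones are independent, and each has the conditional law determined by its own history. Now consider the possible moves.

- A query changes only one $\Psi_a$, and does not increase it in conditional expectation.
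- Advancing to the next slice or pass, or naming a slice, increases no $\Psi_a$.
- Revealing the tail updates the $\Psi_a$ independently, and increases none of them in conditional expectation.

Hence $\prod_a\Psi_a$ is a supermartingale. Its final value is $\mathbb E[\prod_aF_a\mid\text{transcript}]$, so Lemma 6 gives
$$
\mathbb E\prod_aF_a\le e^{-k\gamma(h-9)\ell}.
$$

Exact recovery with at most $kn'c(h-10)\ell$ samples forces $\prod_aF_a\ge e^{-k\gamma(h-10)\ell}$. By Markov's inequality, it has probability at most $e^{-k\gamma\ell}$. This is at most $\epsilon/2$, because $k\gamma\ge r^{1/h}/(2g)$. Moreover,
$$
kn'c(h-10)\ell=\Big(1-\frac{10}h\Big)n'(d')^q\ell\ge\Big(1-\frac{4q+11}g\Big)n(\mu_0r)^q\ell\ge(1-\epsilon)n(\mu_0r)^q\ell.
$$

Finally, average over the algorithm's random choices. Condition on the event $X\le d^2/(2n)$, which has probability at least $1/2$. Some tensor in this event has success probability at most $\epsilon$, and it has the required coherence by (4). ∎

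## D Sampling and Concentration Results

**Lemma 7.** *Let $\pi$ be a distribution on $[N]$, and let $V$ be a subspace with $\mathrm{lev}_i(V)\le\sigma\pi_i$ for all $i$. Let $H$ be a subspace on which $\|\mathcal P_Vu\|^2\ge\eta\|u\|^2$. If $\Omega$ consists of $m$ independent draws from $\pi$, then*
$$
\mathbb E\dim K_H(\Omega)\le e^{-m\eta/\sigma}\dim H.
$$

*Proof.* Let $H'\subseteq H$ be the subspace that vanishes on the draws made so far. Let $S$ be the union of the supports of its vectors, and let $\mathcal P_S$ be the coordinate projection onto $S$. Then $\mathcal P_S\succeq\mathcal P_{H'}$, so
$$
\sigma\pi(S)\ge\operatorname{tr}(\mathcal P_S\mathcal P_V)\ge\operatorname{tr}(\mathcal P_{H'}\mathcal P_V)\ge\eta\dim H'.
$$
A draw in $S$ lowers the dimension by one. So the expected dimension after the next draw is at most $(1-\eta/\sigma)\dim H'$. Iterating proves the lemma. ∎

Take $V=U$, $\eta=1$ and $\pi$ uniform. For $m$ uniform draws and any subspace $H$ of a nonzero subspace $U$, we obtain
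$$
\mathbb E\dim K_H(\Omega)\le\exp\Big(-\frac m{\mu(U)\dim U}\Big)\dim H.\tag6
$$

For a nonnegative diagonal matrix $D$, write $\|x\|_D^2=x^{\mathsf T}Dx$. The support of $D$ is the set of indices of its nonzero diagonal entries.

**Lemma 8.** *Let $h\ge1$ be an integer, let $Y\subseteq\mathbb R^N$ have dimension at most $h$, and let $\pi$ be a distribution on $[N]$. One can draw a nonnegative diagonal matrix $D$, with support of size at most $4h$, that has the following properties.*

*(a) There is a linear map $\Pi$ onto $Y$ that fixes $Y$ and satisfies $\|\Pi x\|\le\|x\|_D$ for all $x$. In particular, $\Pi x=0$ if $x$ vanishes on the support of $D$.*

*(b) Let $V$ be a fixed subspace with $\mathrm{lev}_i(V)\le\sigma\pi_i$ for all $i$, and let $t\ge16$. The compression of $D$ to $V$ has, in expectation, at most $e^{-th/(16\sigma)}\dim V$ eigenvalues above $t$.*

*Proof.* If $Y=0$, take $D=0$. Otherwise, let $y_1,\dots,y_N$ be the rows of an orthonormal basis matrix of $Y$, so that $\sum_iy_iy_i^{\mathsf T}=I$. Write $\Phi_\lambda(A)=\operatorname{tr}(A-\lambda I)^{-1}$. We use the following case of Lemma 3.4 and Claim 3.6 of [5].

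> Suppose that $A\succ\lambda I$ and $\Phi_\lambda(A)\le1$. Put $B=A-(\lambda+\frac12)I$ and
> $$L_i=\frac{y_i^{\mathsf T}B^{-2}y_i}{\Phi_{\lambda+1/2}(A)-\Phi_\lambda(A)}-y_i^{\mathsf T}B^{-1}y_i.$$
> Then $\sum_iL_i\ge1$. Whenever $L_i>0$, the matrix $A'=A+y_iy_i^{\mathsf T}/L_i$ satisfies $A'\succ(\lambda+\frac12)I$ and $\Phi_{\lambda+1/2}(A')\le1$.

Start from $A=0$ and $\lambda=-h$. Make $4h$ such updates, raising $\lambda$ by $1/2$ each time and choosing the index as in Algorithm 4.1 of [7]. Namely, over the indices with $L_i>\pi_i/2$, the values $L_i$ have sum $\Gamma\ge1/2$. Choose $i$ among these indices with probability $L_i/\Gamma$, and record $E_s=e_ie_i^{\mathsf T}/(hL_i)$ at step $s$. Put $D=\sum_sE_s$.

At the end $A\succ hI$, so $\|y\|_D\ge\|y\|$ on $Y$. Let $\Pi x$ be the unique minimizer of $\|x-y\|_D$ over $y\in Y$. Then $\|\Pi x\|\le\|\Pi x\|_D\le\|x\|_D$, which proves (a).

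For (b), identify $V$ with an orthonormal basis matrix and put $X_s=\frac h{2\sigma}V^{\mathsf T}E_sV$. The condition $L_i>\pi_i/2$ gives $0\preceq X_s\preceq I$. Also $\mathbb E[E_s\mid\text{past}]\preceq(2/h)I$. Since $e^{X_s}\preceq I+(e-1)X_s$, it follows that
$$
\mathbb E[e^{X_s}\mid\text{past}]\preceq\Big(1+\frac{e-1}\sigma\Big)I.
$$
Apply the Golden–Thompson inequality $\operatorname{tr}e^{S+X}\le\operatorname{tr}(e^Se^X)$ at each of the $4h$ steps. This gives
$$
\mathbb E\operatorname{tr}\exp\Big(\frac h{2\sigma}V^{\mathsf T}DV\Big)\le e^{7h/\sigma}\dim V.
$$
Each eigenvalue above $t$ contributes at least $e^{th/(2\sigma)}$ to the trace. Since $t/2-7\ge t/16$ for $t\ge16$, part (b) follows. ∎

### D.1 Proof of Theorem 3

Let $\pi$ be the distribution (1). Apply Lemma 8 with $Y=W$ and $h=\dim W+\lceil\sigma L\rceil$. Let $\Omega$ consist of the support of $D$ and $17\lceil\sigma L\rceil$ independent draws from $\pi$. The size bound is immediate, and Lemma 8(a) gives $K_W(\Omega)=0$.

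Put $V=U'\cap W^\perp$. By (2), $\mathrm{lev}_i(V)\le\sigma\pi_i$ for all $i$. Let $K$ be the space of vectors in $U'$ that vanish on the support of $D$. Since $K\cap W=0$, we have $\dim K\le\dim V$. For $u\in K$ and $v=\mathcal P_Vu$,
$$
u=(I-\Pi)u=v-\Pi v.
$$

Let $Z$ be spanned by the eigenvectors of the compression of $D$ to $V$ with eigenvalue above $16$. By Lemma 8(b), $\mathbb E\dim Z\le e^{-L}\dim V$. The subspace $K'=\{u\in K:\mathcal P_Vu\perp Z\}$ has codimension at most $\dim Z$ in $K$. On $K'$,
$$
\|u\|^2=\|v\|^2+\|\Pi v\|^2\le\|v\|^2+\|v\|_D^2\le17\|v\|^2.
$$
By Lemma 7 with $\eta=1/17$, the independent draws reduce the expected dimension of $K'$ to at most $e^{-L}\dim V$. Adding the two contributions gives $\mathbb E\dim K_{U'}(\Omega)\le2e^{-L}\dim V$.

For the last assertion, take $U'=W+\operatorname{span}(x)$ and note that $x_\Omega\in W_\Omega$ implies $K_{U'}(\Omega)\ne0$. ∎
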